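\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\bQ}{\bar{Q}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\hb}{h_{\mathrm{b}}}

\title{Distributed Hypothesis Testing with Memoryless Privacy Mechanisms: The High-Privacy Exponent for General Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed hypothesis testing when every sample is sanitized by the same memoryless mechanism, with leakage at most $L$, and the sanitized sequence is described at rate $R$ to a receiver with side information. We consider any pair of hypotheses on finite alphabets with finite divergence and positive null marginals. As $L\to0$, and uniformly in $R$, we determine the leading term of the gain in type-II exponent over the use of side information alone. The result holds for every type-I error level below one and for a class of leakage measures that includes mutual information and maximal leakage. The critical rate is of order $L\log(1/L)$, and it is asymptotically optimal to erase almost all samples. For positive distributions, the gains of several correlated observers add, up to $o(L)$. For testing against independence at $R=L$, the exponent is of order $L/\log(1/L)$, whereas the Euclidean approximation of Gilani, Belhadj Amor, Salehkalaibar and Tan predicts order $L^2$. We show that their binary and Gaussian formulas are not optimal and find the correct leading terms, in the Gaussian case for vanishing type-I error. Finally, we prove that a Euclidean expansion does hold, at all rates, under local differential privacy.
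\end{abstract}

\begin{IEEEkeywords}
Hypothesis testing, Privacy, Mutual information, Maximal leakage, Local differential privacy, Strong converse
\end{IEEEkeywords}

\section{Introduction}

In distributed hypothesis testing, a receiver decides between two joint distributions using its own observations and a rate-limited description of those made at a remote sensor. The figure of merit is the exponent of the type-II error probability under a bound on the type-I error probability.

Ahlswede and Csisz\'ar \cite{AC} found this exponent for testing against independence. It is also known for testing against conditional independence \cite{RW}, for testing against dependence \cite{WW}, and at zero rate when the alternative is positive \cite{Han,SP}. For general hypotheses at positive rate, the known achievable exponents \cite{Han,SHA} and converse bounds \cite{WG,WW} do not meet. With several correlated sensors, no general solution is known even for testing against independence.

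\subsection{Privacy Considerations and Earlier Work}

Gilani, Belhadj Amor, Salehkalaibar and Tan \cite{GBST} placed a privacy mechanism between the sensor and the compressor, and bounded the mutual information across it by $L$. For general hypotheses at positive rate they obtained a lower bound on the exponent. For testing against independence with a memoryless mechanism they obtained a single-letter formula, which still contains a nonconvex optimization over the mechanism. They evaluated it for binary and Gaussian sources, and approximated it for small $R$ and $L$ by the Euclidean method of \cite{BZ}. Their binary and Gaussian answers are symmetric in $R$ and $L$, and all three calculations give an exponent of order $RL$ near the origin. They left maximal leakage \cite{IWK} as an open direction.

Sreekumar, Cohen and G\"und\"uz \cite{SCG} studied a related model without a separate mechanism. Their results are tight for testing against conditional independence and at zero rate. Without side information or a rate constraint, memoryless mechanisms for testing have been studied under mutual information \cite{Liao1}, maximal leakage \cite{Liao2} and local differential privacy \cite{KOV}. The work \cite{PAJL} combines local differential privacy with a bound on the size of each individual report.

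\subsection{Description of the Approach}

We solve the memoryless model of \cite{GBST} in the high-privacy limit, for general hypotheses and all rates. A small leakage budget can be spent by disclosing a little about every sample, or a fixed amount about a random fraction of order $L$. The Euclidean method considers only the first option. The second produces a sparse sequence, which is much cheaper to describe: each disclosure costs about $\log(1/L)$ nats, almost all of it for the position. We show that the transmitter should check the numbers of disclosures of each kind and report the positions of the most useful ones.

The converse must exclude all other mechanisms, whose output alphabets may grow as $L\to0$, and all block codes. Its main step is an inequality (Lemma~\ref{lem:key}) whose constants do not depend on the output alphabet. It shows that a description which locates the disclosures only roughly is of negligible value.

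Several ingredients come from earlier work. Our converse starts from the single-letter bound of Wen and Gohari \cite{WG}, in the form stated in \cite[Theorem~5]{WW}. We extend that bound to nonvanishing type-I error by the change of measure of Tyagi and Watanabe \cite{TW}. The advantage of rare, informative symbols is familiar from capacity per unit cost \cite{Verdu}, strong data processing \cite{AGKN} and low-rate Gaussian quantization \cite{MN}. Asymmetric channels are also known to beat symmetric ones in the double-sided information bottleneck \cite{DOS}.

\subsection{Main Contributions}

The results concern memoryless mechanisms. Except in the Gaussian setup, the alphabets are finite, the null marginals are positive and the divergence between the hypotheses is finite.
\begin{itemize}
\item For general hypotheses, the leading term of the gain in exponent is determined as $L\to0$, uniformly in the rate and the type-I error level (Theorem~\ref{thm:main}). It is evaluated for mutual information and maximal leakage (Corollaries~\ref{cor:mi} and~\ref{cor:ml}).
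\item For any fixed number of correlated observers and positive distributions, the exponent is determined up to $o(L)$ (Theorem~\ref{thm:multi}).
\item Under local differential privacy with parameter $L$, the exponent is determined up to $O(L^3)$ at all rates (Theorem~\ref{thm:ldp}).
\item For testing against independence, the exponent is of order $\min\{L,R/\log(1/L)\}$ as $L\to0$ (Corollary~\ref{cor:tai}). The binary and Gaussian formulas of \cite{GBST} are shown not to be optimal, and the correct leading terms are found (Propositions~\ref{prop:bin} and~\ref{prop:gauss}; the Gaussian converse is for vanishing type-I error).
\end{itemize}
We do not determine the exponent for general hypotheses at a fixed $L$, or for mechanisms with memory.

\subsection{Notation}

Logarithms are natural. The binary entropy function is $\hb$, and $\hb^{-1}$ is its inverse with values in $[0,\frac12]$. We write $a\star b=a(1-b)+b(1-a)$ and $a^+=\max\{a,0\}$. A divergence between conditional distributions is averaged under the joint distribution to which its first argument belongs. The sanitized symbol, called $\hat X$ in \cite{GBST}, is denoted by $V$. We use the bound of divergence by $\chi^2$-divergence, Pinsker's inequality, and the variational inequality
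\begin{equation}
\E_\sigma[Z]\le D(\sigma\|P)+\log\E_P[e^{Z}].\label{eq:dv}
\end{equation}

\subsection{Organization}

Section~\ref{sec:model} gives the model. Section~\ref{sec:general} treats general hypotheses, and Section~\ref{sec:tai} treats testing against independence. Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}

Let $\mathcal X$ and $\mathcal Y$ be finite. The pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d.\ according to $P_{XY}$ under $\mathcal H=0$ and according to $Q_{XY}$ under $\mathcal H=1$. We assume that
\begin{equation}
P_X>0,\qquad P_Y>0,\qquad D(P_{XY}\|Q_{XY})<\infty.\label{eq:ass}
\end{equation}
The joint distributions may have zeros.

A \emph{mechanism} is a channel $W$ from $\mathcal X$ to a finite alphabet $\mathcal V$ of any size. Outputs that never occur are deleted. The \emph{observer} passes each $X_i$ independently through $W$ to obtain $V_i$. The \emph{transmitter} maps $V^n$, possibly at random, to a message $M\in\{0,\dots,\lfloor e^{nR}\rfloor\}$. The \emph{receiver} chooses a hypothesis as a function of $(M,Y^n)$. The type-I and type-II error probabilities are $\alpha_n$ and $\beta_n$.

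\begin{definition}\label{def:leak}
A map $\Lk$ from mechanisms to $[0,\infty)$ is an \emph{average leakage measure} if it has the following two properties.
\begin{enumerate}
\item There is a constant $\kappa$ such that $I(X;V)\le\kappa\Lk(W)$ for all $W$, where $X\sim P_X$.
\item Suppose that $W$ selects $W_j$ from a finite (possibly empty) list with probability $s_j$, independently of $X$, and outputs $j$ together with the output of $W_j$. With the remaining probability it outputs a blank. Then $\Lk(W)\le\sum_j s_j\Lk(W_j)$.
\end{enumerate}
\end{definition}

The measure used in \cite{GBST} is $\Lk(W)=I(X;V)$. Other examples are the larger of the mutual informations under the two hypotheses, the capacity of $W$, and the $\chi^2$-information. Maximal leakage is covered in Corollary~\ref{cor:ml}.

\begin{definition}
For $\epsilon\in[0,1)$, let $\theta_\epsilon(R,W)$ be the supremum of $\liminf_n\frac1n\log\frac1{\beta_n}$ over all sequences of transmitters and receivers with $\limsup_n\alpha_n\le\epsilon$. The \emph{optimal exponent} is
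\begin{equation}
\theta^*_\epsilon(R,L)=\sup_{W:\,\Lk(W)\le L}\theta_\epsilon(R,W).
\end{equation}
\end{definition}

The receiver attains $D(P_Y\|Q_Y)$ without any message. To separate this contribution, define
\begin{equation}
\bQ_{XY}=P_Y\,Q_{X|Y}.
\end{equation}
If $P_{XY}=\bQ_{XY}$, even full knowledge of $X^n$ does not increase the exponent.

\section{General Hypothesis Testing}\label{sec:general}

\subsection{Optimal Error Exponent}

A mechanism $W$ induces distributions $P_{VY}$, $Q_{VY}$ and $\bQ_{VY}$. For each output $v$, put
\begin{equation}
p_v=P_{Y|V=v},\qquad q_v=\bQ_{Y|V=v},\qquad d_v=D(p_v\|q_v).
\end{equation}
Thus $d_v$ is the value to the receiver of learning the position of one occurrence of $v$. For $\lambda,r\ge0$, define
\begin{align}
J_\lambda(W)&=D(P_V\|\bQ_V)+\sum_vP_V(v)(d_v-\lambda)^+,\\
\mu(\lambda)&=\sup_{W:\,\Lk(W)>0}\frac{J_\lambda(W)}{\Lk(W)},\\
G(r)&=\inf_{\lambda\ge0}\{\lambda r+\mu(\lambda)\}.\label{eq:G}
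\end{align}
The parameter $\lambda$ is the price of reporting one position.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass} and $P_{XY}\ne\bQ_{XY}$, and let $\Lk$ be an average leakage measure. As $L\to0$,
\begin{equation}
\theta^*_\epsilon(R,L)=D(P_Y\|Q_Y)+(1+o(1))\,L\,G\!\left(\frac{R}{L\log(1/L)}\right),
\end{equation}
where the $o(1)$ term is uniform in $R\ge0$ and $\epsilon\in[0,1)$. The function $G$ is bounded, continuous, concave and nondecreasing, and $G(r)>0$ for $r>0$.
\end{theorem}
\begin{IEEEproof}
Section~\ref{sec:scheme} describes the scheme. Its analysis and the converse are in Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{Coding Scheme}\label{sec:scheme}

Fix mechanisms $W_1,\dots,W_m$ and positive weights with $\sum_jw_j\Lk(W_j)\le1$.

\underline{\textit{Observer}}: For each sample, with probability $Lw_j$ it outputs $j$ and the output of $W_j$. Otherwise it outputs a blank. For small $L$ this defines a mechanism $W$ with $\Lk(W)\le L$.

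The rest of the scheme applies to any mechanism. Fix $\delta>0$ and a number $\tau_v\in[0,1]$ for each output $v$, and let $n_v=\lfloor\tau_vn\rfloor$. Call the index $i$ \emph{reported} if $i\le n_{V_i}$.

\underline{\textit{Transmitter}}: It checks that
\begin{equation}
\sum_{i=1}^n\log\frac{P_V(V_i)}{\bQ_V(V_i)}\ge n\big(D(P_V\|\bQ_V)-\delta\big).
\end{equation}
For each $v$ with $\tau_v>0$, it also checks that the frequency of $v$ among the first $n_v$ symbols is within $\delta$ of $P_V(v)$. If a check fails, it sends $M=0$. Otherwise it sends a nonzero message that identifies the reported indices and their symbols.

\underline{\textit{Receiver}}: It accepts $\mathcal H=0$ if and only if $M\ne0$ and
\begin{equation}
\sum_{i=1}^n\log\frac{P_Y(Y_i)}{Q_Y(Y_i)}+\sum_{i\text{ reported}}\log\frac{p_{V_i}(Y_i)}{q_{V_i}(Y_i)}
\ge n\Big(D(P_Y\|Q_Y)+\sum_v\tau_vP_V(v)d_v-\delta\Big).\label{eq:rx}
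\end{equation}

\begin{remark}
If $D(P_{XY}\|Q_{XY})=\infty$, the exponent is infinite for all $R,L>0$. The observer uses an erasure channel, and the transmitter forwards a short initial segment of linear length. The receiver accepts only if it sees a pair that is impossible under $Q_{XY}$.
\end{remark}

\subsection{Discussion}

Theorem~\ref{thm:main} locates the critical rate. If $R/(L\log(1/L))\to\infty$, the gain is asymptotically that of an unlimited link. If this ratio tends to zero, the link improves on a single bit by only $o(L)$.

We next evaluate $\mu$ for two leakage measures. For a pmf $\nu$ on $\mathcal X$, let
\begin{gather}
b(\nu)=\sum_x\nu(x)\frac{\bQ_X(x)}{P_X(x)},\qquad
p_\nu(y)=\sum_x\nu(x)P_{Y|X}(y|x),\qquad
q_\nu(y)=\frac1{b(\nu)}\sum_x\nu(x)\frac{\bQ_{XY}(x,y)}{P_X(x)},\\
j_\lambda(\nu)=b(\nu)-1-\log b(\nu)+\big(D(p_\nu\|q_\nu)-\lambda\big)^+.
\end{gather}
Then $j_\lambda\ge0$, $j_\lambda(P_X)=0$, and Bayes' rule gives
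\begin{equation}
J_\lambda(W)=\sum_vP_V(v)\,j_\lambda(P_{X|V=v}).\label{eq:Jpost}
\end{equation}

\begin{corollary}[Mutual information]\label{cor:mi}
For $\Lk(W)=I(X;V)$, Theorem~\ref{thm:main} holds with
\begin{equation}
\mu(\lambda)=\sup_{\nu\ne P_X}\frac{j_\lambda(\nu)}{D(\nu\|P_X)}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
The upper bound follows from \eqref{eq:Jpost} and $I(X;V)=\sum_vP_V(v)D(P_{X|V=v}\|P_X)$. For the lower bound, take a binary output with $W(1|x)=s\nu(x)/P_X(x)$ and let $s\to0$. Then $J_\lambda(W)\ge sj_\lambda(\nu)$. The posterior of the other output is $P_X+O(s)$, so $I(X;V)=sD(\nu\|P_X)+O(s^2)$.
\end{IEEEproof}

\begin{corollary}[Maximal leakage]\label{cor:ml}
Under the constraint $\log\sum_v\max_xW(v|x)\le L$, Theorem~\ref{thm:main} holds with $\mu$ given by the linear program
\begin{equation}
\mu(\lambda)=\max\Big\{\sum_Aw_AP_X(A)\,j_\lambda\big(P_X(\cdot|A)\big):\ w_A\ge0,\ \sum_{A\not\ni x}w_A=1\ \text{for all }x\Big\},
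\end{equation}
where $A$ ranges over the nonempty proper subsets of $\mathcal X$.
\end{corollary}
\begin{IEEEproof}
The map $\Lk(W)=\sum_v\max_xW(v|x)-1$ is an average leakage measure, since $I(X;V)\le\log(1+\Lk(W))$ and the second property holds with equality. Its budget is $e^L-1=(1+o(1))L$. This change is absorbed by the error term, because $G(cr)$ lies between $G(r)$ and $cG(r)$ for every $c>0$.

Let $\ell(a,b)=a\log(a/b)-a+b$. The term of $v$ in \eqref{eq:Jpost} equals
\begin{equation*}
\max\Big\{\ell\big(P_V(v),\bQ_V(v)\big),\ \sum_y\ell\big(P_{VY}(v,y),\bQ_{VY}(v,y)\big)-\lambda P_V(v)\Big\}.
\end{equation*}
This is a convex and positively homogeneous function of the column $W(v|\cdot)$, hence subadditive. Splitting each column into multiples of the indicators of its upper level sets preserves $\Lk$ and does not decrease $J_\lambda$. So we may take $W(A|x)=w_A\mathbf 1\{x\in A\}$, for which $\Lk(W)=\sum_{A\not\ni x}w_A$ for every $x$. The output $A=\mathcal X$ contributes nothing to $J_\lambda$. Conversely, a small multiple of any feasible $w$ is completed to a mechanism by a suitable $w_{\mathcal X}$.
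\end{IEEEproof}

\subsection{Several Observers}

Now let $X=(X^{(1)},\dots,X^{(K)})$. Observer $k$ sees the $k$th component and applies a mechanism with $\Lk_k(W_k)\le L$, where $\Lk_k$ is an average leakage measure. Its own transmitter has a link of rate $R_k$ to the receiver. The terminals use independent randomness. Let $G_k$ be the function \eqref{eq:G} for the pair $(X^{(k)},Y)$, with $G_k=0$ if $P_{X^{(k)}Y}=\bQ_{X^{(k)}Y}$.

\begin{theorem}\label{thm:multi}
Let $P_{XY}$ and $Q_{XY}$ be positive. As $L\to0$, uniformly in the rates and in $\epsilon\in[0,1)$, the optimal exponent equals
\begin{equation}
D(P_Y\|Q_Y)+L\sum_{k=1}^KG_k\!\left(\frac{R_k}{L\log(1/L)}\right)+o(L).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:multi}.
\end{IEEEproof}

No conditional independence among the observers is required under either hypothesis.

\subsection{Euclidean Approximation}

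We return to one observer. A mechanism is \emph{$L$-locally differentially private} if $W(v|x)\le e^LW(v|x')$ for all $v,x,x'$. Let $\theta^{\mathrm{DP}}_\epsilon(R,L)$ be the supremum of $\theta_\epsilon(R,W)$ over such mechanisms. This constraint forbids informative outputs, however rare, and a quadratic expansion is then correct.

For $A\subseteq\mathcal X$, define
\begin{equation}
\xi_A=P_X(A)-\bQ_X(A),\qquad \zeta_A(y)=P_{X|Y}(A|y)-Q_{X|Y}(A|y)-\xi_A,
\end{equation}
and let $\|\zeta\|_Y^2=\sum_yP_Y(y)\zeta(y)^2$. Call a random subset $A$ \emph{balanced} if $\Pr[x\in A]$ does not depend on $x$. Put
\begin{equation}
E(R)=\sup\Big\{\E[\xi_A^2]+\E\big\|\E[\zeta_A|U]\big\|_Y^2:\ A\text{ balanced},\ I(U;A)\le R\Big\},\label{eq:E}
\end{equation}
where $U$ takes finitely many values.

\begin{theorem}\label{thm:ldp}
Assume \eqref{eq:ass}. As $L\to0$, uniformly in $R\ge0$ and $\epsilon\in[0,1)$,
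\begin{equation}
\theta^{\mathrm{DP}}_\epsilon(R,L)=D(P_Y\|Q_Y)+\frac{L^2}2E(R)+O(L^3).
\end{equation}
If $\bQ_X=P_X$, in particular if the hypotheses have the same marginals, then
\begin{equation}
E(R)=\Big(1-2\hb^{-1}\big((\log2-R)^+\big)\Big)^2\max_{A\subseteq\mathcal X}\|\zeta_A\|_Y^2.\label{eq:Eclosed}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ldp}.
\end{IEEEproof}

The first factor in \eqref{eq:Eclosed} is asymptotic to $2R$ as $R\to0$. A product law of the kind proposed in \cite{GBST} therefore holds under this pointwise constraint, when $L\to0$ first.

\section{Hypothesis Testing Against Independence}\label{sec:tai}

In this section $Q_{XY}=P_XP_Y\ne P_{XY}$ and $\Lk(W)=I(X;V)$. This is the setting of \cite[Section~IV]{GBST}.

\subsection{Optimal Error Exponent}

Let $s^*=\sup_{\nu\ne P_X}D(p_\nu\|P_Y)/D(\nu\|P_X)$ be the strong data processing constant \cite{AGKN}.

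\begin{corollary}\label{cor:tai}
For finite alphabets and all sufficiently small $L$, the exponent $\theta^*_\epsilon(R,L)$ lies between two positive constant multiples of $\min\{L,R/\log(1/L)\}$. Moreover, as $L\to0$,
\begin{equation}
\theta^*_\epsilon(R,L)=(1+o(1))\begin{cases}
s^*L,&\text{if }R/(L\log(1/L))\to\infty,\\[1mm]
\dfrac{R}{\log(1/L)}\displaystyle\max_xD(P_{Y|X=x}\|P_Y),&\text{if }R/(L\log(1/L))\to0.
\end{cases}
\end{equation}
\end{corollary}
\begin{IEEEproof}
Here $j_\lambda(\nu)=(D(p_\nu\|P_Y)-\lambda)^+$. By Corollary~\ref{cor:mi}, $\mu(0)=s^*$. By convexity, $\mu(\lambda)>0$ exactly when $\lambda<\max_xD(P_{Y|X=x}\|P_Y)$. The bounds \eqref{eq:Gbounds} in Appendix~\ref{app:main} then show that $G(r)\to s^*$ as $r\to\infty$, and that $G(r)/r$ tends to this maximum as $r\to0$.
\end{IEEEproof}

\begin{remark}
Take $\lambda=\max_vd_v$ in \eqref{eq:conv} below. It shows that a mechanism attains at most $(\max_vd_v+o(1))R/\log(1/L)$. For $0<R=O(L\log(1/L))$, mechanisms whose posteriors all tend to $P_X$ therefore attain a vanishing fraction of the optimum. These are the mechanisms considered by the Euclidean method.
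\end{remark}

\begin{remark}
The logarithm is a cost of treating all samples independently and identically. An observer with memory can release a fixed block of $\lfloor n\min\{R,L\}/\log|\mathcal X|\rfloor$ samples and attain an exponent of order $\min\{R,L\}$.
\end{remark}

\subsection{Binary Example}

Let $X$ be a uniform bit. Under $\mathcal H=0$, let $Y$ be its output through a binary symmetric channel with crossover probability $q\in[0,\frac12)$. Define
\begin{equation}
F(u)=\log2-\hb\Big(q\star\hb^{-1}\big((\log2-u)^+\big)\Big),\qquad u\ge0.
\end{equation}

\begin{proposition}\label{prop:bin}
As $L\to0$, uniformly in $R>0$ and $\epsilon\in[0,1)$,
\begin{equation}
\theta^*_\epsilon(R,L)=(1+o(1))\,\frac{R}{\log(1/L)}\,F\!\left(\frac{L\log(1/L)}R\right).
\end{equation}
\end{proposition}
\begin{IEEEproof}
If $D(\nu\|P_X)=u$, then $D(p_\nu\|P_Y)=F(u)$. By Corollary~\ref{cor:mi}, $\mu(\lambda)$ is the least $\mu\ge0$ such that $F(u)\le\lambda+\mu u$ for all $u\ge0$. The function $F$ is nondecreasing, vanishes at zero, and is concave by Mrs.~Gerber's lemma \cite{WZ}. Its supporting lines thus have nonnegative slopes and intercepts. Minimizing $\lambda+\mu/r$ over the lines above $F$ gives $G(r)=rF(1/r)$.
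\end{IEEEproof}

In \cite[Proposition~1]{GBST} the optimal exponent is stated to be, in nats,
\begin{equation}
\log2-\hb\big(q\star\hb^{-1}(\log2-L)\star\hb^{-1}(\log2-R)\big).\label{eq:old}
\end{equation}
At $R=L\to0$, this is asymptotic to $2(1-2q)^2L^2$, while Proposition~\ref{prop:bin} gives $(\log2-\hb(q))L/\log(1/L)$. The derivation of \eqref{eq:old} takes the mechanism to be a binary symmetric channel, and that restriction loses optimality.

The loss can also be seen without asymptotics. Let $q=0$, and let $V$ be the product of $X$ and an independent uniform bit. Take $L=I(X;V)$ and $\hb(\frac14)<R<\log2$. Lossless compression of $V^n$ attains the exponent $L$, whereas \eqref{eq:old} is strictly less than $L$.

\subsection{Gaussian Setup}

Let $X$ and $Y$ be standard Gaussian. They are jointly Gaussian with correlation $\rho\in(0,1)$ under $\mathcal H=0$ and independent under $\mathcal H=1$. The formula of \cite[Proposition~2]{GBST}, obtained with a Gaussian mechanism, is asymptotic to $2\rho^2RL$ as $R,L\to0$. The optimal exponent is again much larger, and here there is no logarithmic loss.

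\begin{proposition}\label{prop:gauss}
As $m=\min\{R,L\}\to0$, we have $\theta^*_0(R,L)=(1+o(1))\rho^2m$. The lower bound holds for every $\epsilon\in[0,1)$ and is attained with a binary output.
\end{proposition}
\begin{IEEEproof}
We use a threshold quantizer, as in \cite{MN}. Let $V=\mathbf 1\{X>x_0\}$ and $\pi=\Pr[X>x_0]<\frac12$, with $\hb(\pi)=m(1-m)$. Then $I(X;V)=H(V)<m$. The transmitter sends $V^n$ if it is typical, and otherwise forces rejection. Stein's lemma gives the exponent $I(V;Y)$. By \eqref{eq:dv} applied to linear functions,
\begin{equation*}
I(V;Y)\ge\pi D(P_{Y|V=1}\|P_Y)\ge\frac\pi2\big(\E[Y|V=1]\big)^2\ge\frac\pi2\rho^2x_0^2.
\end{equation*}
The lower bound follows since $x_0^2/2\sim\log(1/\pi)$ and $\pi\log(1/\pi)\sim m$.

For the converse, data processing gives $(1-\alpha_n)\log(1/\beta_n)\le I(M;Y^n)+\log2$. Put $m_n=\frac1nI(M;X^n)\le m+o(1)$. The conditional entropy power inequality \cite[Chapter~2]{EK} and Jensen's inequality give
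\begin{equation*}
\tfrac1nI(M;Y^n)\le-\tfrac12\log\big(1-\rho^2+\rho^2e^{-2m_n}\big)\le\rho^2m_n.
\end{equation*}
Let $n\to\infty$ with $\alpha_n\to0$.
\end{IEEEproof}

\section{Summary and Discussion}\label{sec:end}

We determined the leading behavior of the type-II exponent at high privacy for memoryless mechanisms and general hypotheses satisfying \eqref{eq:ass}. Under an average leakage constraint, rare disclosures are asymptotically optimal and the critical rate is of order $L\log(1/L)$. Under local differential privacy the behavior is Euclidean. The comparison has a practical meaning: the large exponents available at low rate under an average constraint come from exposing a small random set of individuals substantially.

Two questions remain. The convergence that we prove in Theorem~\ref{thm:main} is slow, so the next term would be useful at moderate $L$. Also, if each pair $(X^{(k)},Y)$ has the same distribution under both hypotheses, all the functions $G_k$ in Theorem~\ref{thm:multi} vanish. The test must then use the dependence among observers, and we do not know the leading term.

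\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $t=\log(1/L)$ and $r=R/(Lt)$. The letter $C$ denotes constants that depend only on the hypotheses and $\kappa$, and may change between occurrences. They do not depend on $W$ or $|\mathcal V|$. Expectations of functions of $V$ are under $P_V$ unless indicated otherwise, and $\|\cdot\|$ is the Euclidean norm.

\underline{\textit{Preliminaries}}: For a mechanism $W$, put
\begin{equation*}
f_v(x)=\frac{W(v|x)}{P_V(v)},\qquad s_v=\max_x|f_v(x)-1|,\qquad z_v=p_v-q_v.
\end{equation*}

\begin{lemma}\label{lem:est}
Every mechanism satisfies the following.
\begin{enumerate}
\item[(a)] $f_v\le C$ and $\E[s_V^2]\le CI(X;V)$.
\item[(b)] $|p_v(y)-P_Y(y)|\le s_v$ and $|q_v(y)-P_Y(y)|\le4s_v$. If $s_v\le\frac12$, then $q_v\ge P_Y/3$.
\item[(c)] $d_v\le C\min\{1,s_v^2\}$ and $D(P_V\|\bQ_V)\le CI(X;V)$.
\item[(d)] $\|\E z_V\|^2\le C\,I(X;V)\,D(P_V\|\bQ_V)$.
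\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Since $f_v=P_{X|V=v}/P_X$ and $P_X>0$, part (a) follows from Pinsker's inequality. Let $b_v=\bQ_V(v)/P_V(v)$. Each of the numbers
\begin{equation*}
b_v,\qquad p_v(y)/P_Y(y),\qquad b_vq_v(y)/P_Y(y)
\end{equation*}
is an average of values of $f_v$, and so lies within $s_v$ of one. This gives (b); the bound on $|q_v(y)-P_Y(y)|$ is trivial when $s_v>\frac12$.

By \eqref{eq:ass}, $P_{XY}\le C\bQ_{XY}$. Hence $1/C\le b_v\le C$ and $p_v\le Cq_v$, so $d_v\le C$. For $s_v\le\frac12$, part (b) and the $\chi^2$ bound give $d_v\le Cs_v^2$. Also $D(P_V\|\bQ_V)=\E[b_V-1-\log b_V]$ lies between two constant multiples of $\E[(b_V-1)^2]\le\E[s_V^2]$. This proves (c).

Finally, $\E[p_V]=P_Y=\E[b_Vq_V]$ and $\E[b_V]=1$. Therefore $\E z_V=\E[(b_V-1)(q_V-P_Y)]$, and the Cauchy--Schwarz inequality gives (d).
\end{IEEEproof}

It follows that $d^*=\sup_{W,v}d_v$ is finite and that $J_0(W)\le C\Lk(W)$. Thus $\mu(0)<\infty$, and $J_\lambda(W)\le\mu(\lambda)\Lk(W)$ for every $W$. The identity mechanism shows that $\mu(0)>0$. The function $\mu$ is nonincreasing and is constant on $[d^*,\infty)$. As a supremum of continuous functions it is lower semicontinuous, so $\mu(\lambda)\to\mu(0)$ as $\lambda\downarrow0$.

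By \eqref{eq:G}, $G$ is concave and nondecreasing, $G(0)=\mu(d^*)$, and for every $\lambda\ge0$,
\begin{equation}
\min\{\lambda r,\mu(\lambda)\}\le G(r)\le\min\{\mu(0),\,G(0)+d^*r\}.\label{eq:Gbounds}
\end{equation}
Hence $G$ extends continuously to $[0,\infty]$ with $G(\infty)=\mu(0)$, and for some $c_0>0$,
\begin{equation}
G(r)\ge c_0\min\{r,1\}.\label{eq:Glow}
\end{equation}

\underline{\textit{Achievability}}: Consider the scheme of Section~\ref{sec:scheme}. By counting binary types, the message fits in the link for small $\delta$ and large $n$ whenever
\begin{equation}
R>\sum_v\tau_v\hb(P_V(v)).\label{eq:rate}
\end{equation}
If all $\tau_v$ vanish, two messages suffice and $R=0$ is allowed. The law of large numbers gives $\alpha_n\to0$. Let
\begin{equation}
\Lambda_i=\frac{P_V(V_i)}{\bQ_V(V_i)}\left(\frac{p_{V_i}(Y_i)}{q_{V_i}(Y_i)}\right)^{\mathbf 1\{i\text{ reported}\}}.\label{eq:Lambda}
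\end{equation}
Conditioning on $V_i$ shows that $\E_{\bQ}[\Lambda_i]=1$. Hence $\prod_i\Lambda_iP_Y(Y_i)/Q_Y(Y_i)$ has mean one under $\mathcal H=1$. Apply Markov's inequality to this product and let $\delta\to0$. We obtain
\begin{equation}
\theta_0(R,W)\ge D(P_Y\|Q_Y)+D(P_V\|\bQ_V)+\sum_v\tau_vP_V(v)d_v.\label{eq:ach}
\end{equation}

A \emph{design} is a finite list of mechanisms $W_j$, positive weights with $\sum_jw_j\Lk(W_j)\le1$, and numbers $\tau_{j,v}\in[0,1]$. Write $P_j$, $\bQ_j$ and $d_{j,v}$ for the quantities $P_V$, $\bQ_V$ and $d_v$ of $W_j$, and put
\begin{equation*}
\mathrm{load}=\sum_{j,v}w_j\tau_{j,v}P_j(v),\qquad
\mathrm{value}=\sum_jw_j\Big(D(P_j\|\bQ_j)+\sum_v\tau_{j,v}P_j(v)d_{j,v}\Big).
\end{equation*}
Use the design in Section~\ref{sec:scheme} and never report blanks. The right side of \eqref{eq:ach} is then $D(P_Y\|Q_Y)+L\cdot\mathrm{value}$. Since $\hb(x)\le x\log(e/x)$, condition \eqref{eq:rate} holds if
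\begin{equation}
r>(1+C'/t)\cdot\mathrm{load},\label{eq:load}
\end{equation}
where $C'$ depends only on the $W_j$ and $w_j$.

Let $\tilde G(r)$ be the supremum of the values of designs with load at most $r$. It is nondecreasing and bounded by $\mu(0)$. It is concave, because two lists can be rescaled and concatenated. Also $\tilde G(r)\le\tilde G(0)+d^*r$. So $\tilde G$ has a supergradient $\lambda\ge0$ at each $r\ge0$. For a single mechanism $W$ with weight $1/\Lk(W)$ and $\tau_v=\mathbf 1\{d_v>\lambda\}$, this gives
\begin{equation*}
J_\lambda(W)/\Lk(W)=\mathrm{value}-\lambda\cdot\mathrm{load}\le\tilde G(r)-\lambda r.
\end{equation*}
Taking the supremum over $W$ yields $G(r)\le\lambda r+\mu(\lambda)\le\tilde G(r)$.

To prove the uniform lower bound, it suffices to treat sequences $L_l\to0$ along which $r_l\to r_\infty\in[0,\infty]$. Fix $\eta\in(0,1)$.

Suppose first that $G(r_\infty)>0$. Choose a design with load at most $r_\infty$ and value at least $(1-\eta)G(r_\infty)$, and multiply all $\tau_{j,v}$ by $1-\eta$. Either its load is zero or \eqref{eq:load} holds for large $l$. Its value is at least $(1-\eta)^2G(r_\infty)$, and $G(r_l)\to G(r_\infty)$.

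Suppose instead that $G(r_\infty)=0$. Then $r_\infty=0$ and $G(r_l)\le d^*r_l$. Fix $W$ and $v$ with $d_v\ge(1-\eta)d^*$, use the weight $1/\Lk(W)$, and report only $v$. For large $l$ we can choose $\tau_v$ so that the load is $(1-\eta)r_l$. Again the load is zero or \eqref{eq:load} holds, and the value is at least $(1-\eta)^2G(r_l)$. Since $\eta$ is arbitrary, achievability follows.

\underline{\textit{Converse}}: For a pmf $\sigma$ on $\mathcal V$, define
\begin{equation}
\Phi(\sigma)=\min\Big\{\sum_v\sigma(v)D(\tilde p_v\|q_v):\ \sum_v\sigma(v)\tilde p_v=\sum_v\sigma(v)p_v\Big\},
\end{equation}
where the $\tilde p_v$ are pmfs on $\mathcal Y$. Clearly $\Phi(\sigma)\le\E_\sigma[d_V]$. Let
\begin{equation}
B(R,W)=D(P_V\|\bQ_V)+\sup_{U:\ I(U;V|Y)\le R}\ \sum_uP_U(u)\Phi(P_{V|U=u}),\label{eq:B}
\end{equation}
where $U$ takes finitely many values and $P_{UVY}=P_{U|V}P_{VY}$.

Let $\PP$ and $\QQ$ be the laws of $(M,V^n,Y^n)$ under the two hypotheses. For $\tP=\PP$, the next lemma is the bound of \cite{WG} and \cite[Theorem~5]{WW}.

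\begin{lemma}\label{lem:sl}
Fix $W$ and a sequence of transmitters of rate $R$. Let $\tP$ be laws of $(M,V^n,Y^n)$ with $D(\tP\|\PP)\le c$ for a constant $c$ and all large $n$. Then
\begin{equation}
\limsup_{n\to\infty}\frac1nD(\tP_{MY^n}\|\QQ_{MY^n})\le D(P_Y\|Q_Y)+B(R,W).\label{eq:sl}
\end{equation}
Consequently $\theta_\epsilon(R,W)\le D(P_Y\|Q_Y)+B(R,W)$ for every $\epsilon<1$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal S$ be the simplex of pmfs on the support of $P_{VY}$. For $\gamma\in\mathcal S$, put
\begin{equation*}
\Psi(\gamma)=D(\gamma\|Q_{VY})-\min_{\gamma':\ \gamma'_V=\gamma_V,\ \gamma'_Y=\gamma_Y}D(\gamma'\|Q_{VY}).
\end{equation*}
The minimum is a bounded convex function on $\mathcal S$. It is upper semicontinuous, because any sequence $\gamma_l\to\gamma$ can be written as $(1-\eta_l)\gamma+\eta_l\gamma_l''$ with $\gamma_l''\in\mathcal S$ and $\eta_l\to0$. Thus $\Psi$ is bounded and lower semicontinuous.

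Let $g\ge0$ be a function on $\mathcal V$ that is positive on the support of $\gamma_V$. Put $Q^g(v|y)=Q_{VY}(v,y)g(v)/N(y)$, where $N(y)$ normalizes. Then
\begin{equation*}
D(\gamma\|Q_{VY})-D(\gamma_{V|Y}\|Q^g)=\sum_{v,y}\gamma(v,y)\log\frac{\gamma_Y(y)g(v)}{N(y)}.
\end{equation*}
The right side depends only on the marginals of $\gamma$. The same identity for the minimizing $\gamma'$ therefore shows that
\begin{equation}
D(\gamma_{V|Y}\|Q^g)\ge\Psi(\gamma).\label{eq:tilt}
\end{equation}

Let $U_i=(M,V^{i-1},Y_{i+1}^n)$. Under $\QQ$, the law of $V_i$ given $(M,V^{i-1},Y^n)=(m,v^{i-1},y^n)$ is $Q^g(\cdot|y_i)$ with
\begin{equation*}
g(v_i)=\sum_{v_{i+1}^n}P_{M|V^n}(m|v^n)\prod_{j>i}Q_{VY}(v_j,y_j).
\end{equation*}
This function $g$ is determined by $U_i$. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Let $\Gamma$ be the conditional law of $(V_T,Y_T)$ given $(T,U_T)$ under $\tP$, regarded as a random point of $\mathcal S$. The chain rule, convexity and \eqref{eq:tilt} give
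\begin{align}
D(\tP_{MY^n}\|\QQ_{MY^n})&=D(\tP\|\QQ)-\sum_iD(\tP_{V_i|MV^{i-1}Y^n}\|\QQ_{V_i|MV^{i-1}Y^n})\nonumber\\
&\le c+n\sum_{v,y}\E[\Gamma(v,y)]\log\frac{P_{VY}(v,y)}{Q_{VY}(v,y)}-n\E[\Psi(\Gamma)].\label{eq:chain}
\end{align}
The chain rule and convexity also give
\begin{align*}
nD(\E\Gamma\|P_{VY})&\le D(\tP_{V^nY^n}\|P_{VY}^n)\le c,\\
n\E D(\Gamma_{Y|V}\|P_{Y|V})&\le\sum_iD(\tP_{Y_i|MV^nY_{i+1}^n}\|P_{Y|V})\le c,\\
n\E D(\Gamma_{V|Y}\|P_{V|Y})&\le D(\tP_{V^n|MY^n}\|P_{V|Y}^n)\le I_{\tP}(M;V^n|Y^n)+c\le nR+\log2+c.
\end{align*}
The two conditional divergences on the left are continuous functions on $\mathcal S$.

Pass to a subsequence that attains the limit superior in \eqref{eq:sl} and along which $\Gamma$ converges in distribution. The limit has the form $\Gamma=\sigma P_{Y|V}$ for a random pmf $\sigma$ with $\E\sigma=P_V$, and it satisfies $\E D(\Gamma_{V|Y}\|P_{V|Y})\le R$. Replacing $Q_{VY}$ by $\bQ_{VY}$ does not change $\Psi$, since their ratio depends only on $y$. Hence $\Psi(\sigma P_{Y|V})=\E_\sigma[d_V]-\Phi(\sigma)$. By \eqref{eq:chain} and lower semicontinuity, the limit superior is at most
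\begin{equation*}
D(P_{VY}\|Q_{VY})-\E[d_V]+\E[\Phi(\sigma)]=D(P_Y\|Q_Y)+D(P_V\|\bQ_V)+\E[\Phi(\sigma)].
\end{equation*}
By Carath\'eodory's theorem, $\sigma$ may be taken to have finitely many values without changing these expectations. Taking $U=\sigma$ proves \eqref{eq:sl}.

For the last statement, let $\tP$ be $\PP$ conditioned on acceptance. Then $D(\tP\|\PP)=-\log(1-\alpha_n)$ is bounded for large $n$, and data processing gives $\log(1/\beta_n)\le D(\tP_{MY^n}\|\QQ_{MY^n})$.
\end{IEEEproof}

The main step is to bound $\Phi$ uniformly over all mechanisms with small leakage.

\begin{lemma}\label{lem:key}
For all sufficiently small $L$, the following holds. Let $\Lk(W)\le L$ and $\lambda\in[0,d^*]$. Let $\sigma$ be any pmf on $\mathcal V$, and write $D_\sigma=D(\sigma\|P_V)$. Then
\begin{align}
\Phi(\sigma)&\le\E_\sigma[(d_V-\lambda)^+]+\big(\lambda+Ct^{-1/2}\big)\frac{D_\sigma}t+CL\,D(P_V\|\bQ_V),\label{eq:key1}\\
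D(\E_\sigma[p_V]\|P_Y)&\le Ct^{-1/2}D_\sigma.\label{eq:key2}
\end{align}
\end{lemma}
\begin{IEEEproof}
\emph{Case 1: $D_\sigma\ge\sqrt t$.} Inequality \eqref{eq:key2} holds because its left side is bounded. Let $Z=\min\{d_V,\lambda\}/(\lambda+1/t)$. Then $0\le Z\le1$, and $\E Z\le CtL$ by Lemma~\ref{lem:est}. For $u=t-\log t$, we have $\E e^{uZ}\le1+e^u\E Z\le C$. By \eqref{eq:dv},
\begin{equation*}
\E_\sigma[\min\{d_V,\lambda\}]\le\Big(\lambda+\frac1t\Big)\frac{D_\sigma+C}{t-\log t}\le\big(\lambda+Ct^{-1/2}\big)\frac{D_\sigma}t.
\end{equation*}
Now \eqref{eq:key1} follows from $\Phi(\sigma)\le\E_\sigma[d_V]$.

\emph{Case 2: $D_\sigma<\sqrt t$.} We first show that every function $Z$ of $V$ with $|Z|\le1$ and $\E[Z^2]\le CL$ satisfies
\begin{equation}
(\E_\sigma Z-\E Z)^2\le Ct^{-3/2}D_\sigma.\label{eq:bern}
\end{equation}
We may assume $D_\sigma>0$. For $u>0$, Taylor's theorem gives $\log\E e^{\pm uZ}\le\pm u\E Z+u^2e^u\E[Z^2]$. Thus \eqref{eq:dv} yields
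\begin{equation*}
|\E_\sigma Z-\E Z|\le D_\sigma/u+CLue^u.
\end{equation*}
Choose $u=\frac12t^{3/4}\sqrt{D_\sigma}\le t/2$. The right side is at most $\sqrt{D_\sigma}\,(2t^{-3/4}+Ct^{3/4}\sqrt L)$, which proves \eqref{eq:bern}.

By Lemma~\ref{lem:est}, we may apply \eqref{eq:bern} to $p_V(y)-P_Y(y)$, to $\mathbf 1\{s_V>\frac12\}$ and to $z_V(y)$. The first application and the $\chi^2$ bound give \eqref{eq:key2}. The second shows that $\mathcal V_0=\{v:s_v\le\frac12\}$ has $\sigma(\mathcal V_0)\ge\frac12$ for small $L$. The third, together with Lemma~\ref{lem:est}(d), shows that $\Delta=\E_\sigma[z_V]$ satisfies
\begin{equation}
\|\Delta\|^2\le CL\,D(P_V\|\bQ_V)+Ct^{-3/2}D_\sigma\le C/t.\label{eq:Delta}
\end{equation}

Set $\tilde p_v=q_v+\Delta/\sigma(\mathcal V_0)$ for $v\in\mathcal V_0$, and $\tilde p_v=q_v$ otherwise. The entries of $\Delta$ sum to zero, and $q_v\ge P_Y/3$ on $\mathcal V_0$. So for small $L$ these are pmfs, and they are feasible in the definition of $\Phi(\sigma)$. The $\chi^2$ bound gives $\Phi(\sigma)\le C\|\Delta\|^2$, and \eqref{eq:key1} follows from \eqref{eq:Delta}.
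\end{IEEEproof}

Let $\Lk(W)\le L$, and let $U$ be feasible in \eqref{eq:B}. Apply Lemma~\ref{lem:key} to $\sigma=P_{V|U=u}$ and average over $u$. Inequality \eqref{eq:key2} gives $I(U;Y)\le Ct^{-1/2}I(U;V)$. Since $I(U;V)-I(U;Y)=I(U;V|Y)\le R$, we have $I(U;V)\le(1+Ct^{-1/2})R$. Then \eqref{eq:key1} gives, for all $\lambda\in[0,d^*]$,
\begin{equation}
B(R,W)\le(1+CL)J_\lambda(W)+\big(\lambda+Ct^{-1/2}\big)\frac Rt.\label{eq:conv}
\end{equation}
Use $J_\lambda(W)\le\mu(\lambda)L$ and minimize over $\lambda$ to obtain
\begin{equation*}
B(R,W)\le(1+CL)\,L\,G(r)+Ct^{-1/2}Lr.
\end{equation*}
If $r\le t^{1/4}$, the last term is $O(t^{-1/4})\,L\,G(r)$ by \eqref{eq:Glow}. If $r>t^{1/4}$, we use instead $B(R,W)\le J_0(W)\le L\mu(0)$ and $G(r)\ge G(t^{1/4})\to\mu(0)$. In both cases,
\begin{equation}
B(R,W)\le(1+o(1))\,L\,G(r),\label{eq:Bfinal}
\end{equation}
uniformly in $W$ and $R$. Lemma~\ref{lem:sl} completes the proof.

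\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

\underline{\textit{Achievability}}: It suffices to treat sequences $L\to0$ along which each $R_k/(Lt)$ converges to some $r_k\in[0,\infty]$. Each observer uses a fixed design with value close to $G_k(r_k)$, chosen as in Appendix~\ref{app:main}. If $G_k(r_k)=0$, it outputs only blanks. The receiver accepts if all messages are nonzero and \eqref{eq:rx} holds, with the reported terms and their means summed over the observers. As before, $\alpha_n\to0$.

Let $\Lambda_{k,i}$ be the factor \eqref{eq:Lambda} of observer $k$. It is bounded, has mean one under $\bQ$, and equals one on a blank. Two given observers both produce nonblank outputs at time $i$ with probability $O(L^2)$. Expanding $\prod_k(1+(\Lambda_{k,i}-1))$ therefore gives $\E_{\bQ}\prod_k\Lambda_{k,i}=1+O(L^2)$. Markov's inequality shows that the gains add, up to $O(L^2)$.

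\underline{\textit{Converse}}: Fix admissible mechanisms. Write $V=(V^{(1)},\dots,V^{(K)})$ and $M=(M_1,\dots,M_K)$. Define
\begin{equation*}
P^\circ=P_Y\prod_kP_{V^{(k)}|Y},\qquad Q^\circ=P_Y\prod_kQ_{V^{(k)}|Y},\qquad \varrho=\bQ_{VY}/Q^\circ.
\end{equation*}
By positivity, $Q_{X|Y}$ lies between two constant multiples of $\prod_kQ_{X^{(k)}|Y}$. Hence $1/C\le\varrho\le C$. Moreover,
\begin{equation*}
\varrho(v,y)=\E_Q\Big[\prod_k(1+e_k)\,\Big|\,Y=y\Big],\qquad
1+e_k=\frac{f_{v_k}(X^{(k)})}{\E_Q[f_{v_k}(X^{(k)})|Y=y]}.
\end{equation*}
The denominator is at least $1/C$, since $\max f_{v_k}\ge1$ and $Q_{XY}>0$. Thus $|e_k|\le Cs_{v_k}\le C$, and $e_k$ has conditional mean zero. Expanding the product gives $|\varrho-1|\le C\sum_{k<l}s_{v_k}s_{v_l}$.

Since $Q^\circ\le CP_Y\prod_kP_{V^{(k)}}$, Lemma~\ref{lem:est}(a) gives $\E_{Q^\circ}[(\varrho-1)^2]\le CL^2$. The same argument applies to $P_{VY}/P^\circ$. By Taylor's theorem and the $\chi^2$ bound, for every integer $m\ge1$ there is a constant $C_m$ such that
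\begin{equation}
\E_{Q^\circ}[\varrho^{-m}]\le1+C_mL^2,\qquad D(P_{VY}\|P^\circ)\le CL^2.\label{eq:near}
\end{equation}

Consider a sequence of tests with exponent $\theta$ and $\limsup_n\alpha_n<1$. Let $\mathcal A$ be the intersection of the acceptance event with
\begin{equation*}
\Big\{\sum_i\log\frac{P_Y(Y_i)}{Q_Y(Y_i)}\le nD(P_Y\|Q_Y)+n^{2/3}\Big\}.
\end{equation*}
Let $\bar\QQ$, $\QQ^\circ$ and $\PP^\circ$ be the laws of $(M,V^n,Y^n)$ induced by $\bQ_{VY}$, $Q^\circ$ and $P^\circ$. Then $\PP(\mathcal A)$ is bounded away from zero for large $n$, and $\bar\QQ(\mathcal A)\le\beta_n\exp(nD(P_Y\|Q_Y)+n^{2/3})$. H\"older's inequality gives
\begin{equation}
\QQ^\circ(\mathcal A)^{m+1}\le\bar\QQ(\mathcal A)^m\big(\E_{Q^\circ}[\varrho^{-m}]\big)^n.\label{eq:holder}
\end{equation}

Put $\tP=\PP(\cdot|\mathcal A)$. Under $\QQ^\circ$ and $\PP^\circ$, the messages are conditionally independent given $Y^n$. Therefore
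\begin{align*}
\log\frac1{\QQ^\circ(\mathcal A)}\le D(\tP_{MY^n}\|\QQ^\circ_{MY^n})
&\le\sum_kD(\tP_{M_kY^n}\|\bar\QQ_{M_kY^n})+D\Big(\tP_{M|Y^n}\Big\|\prod_k\tP_{M_k|Y^n}\Big)\\
&\le\sum_kD(\tP_{M_kY^n}\|\bar\QQ_{M_kY^n})+D(\tP\|\PP^\circ).
\end{align*}
The last step uses data processing and the fact that the product of the marginals is the closest product distribution. The law of large numbers gives $\frac1nD(\tP\|\PP^\circ)\to D(P_{VY}\|P^\circ)$.

Apply Lemma~\ref{lem:sl} to each observer, with alternative $\bQ_{X^{(k)}Y}$, and write $B_k$ for its function \eqref{eq:B}. Together with \eqref{eq:near} and \eqref{eq:holder}, this gives
\begin{equation*}
\theta-D(P_Y\|Q_Y)\le\Big(1+\frac1m\Big)\Big(\sum_kB_k(R_k,W_k)+CL^2\Big)+C_mL^2.
\end{equation*}
Each $B_k$ satisfies \eqref{eq:Bfinal}; it is zero if $P_{X^{(k)}Y}=\bQ_{X^{(k)}Y}$. Since the $G_k$ are bounded, the claim follows on letting $L\to0$ and then $m\to\infty$.

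\section{Proof of Theorem~\ref{thm:ldp}}\label{app:ldp}

\underline{\textit{Reduction of the Mechanism}}: We reduce to the staircase mechanisms of \cite{KOV}. Let $\delta=e^L-1$. Each column of an admissible $W$ is a multiple of $1+\delta u$ for some $u\in[0,1]^{\mathcal X}$. It is therefore a nonnegative combination of the vectors $1+\delta\mathbf 1_A$. Hence $W$ is obtained by postprocessing a mechanism of the form
\begin{equation}
W(A|x)=\omega(A)\frac{1+\delta\mathbf 1\{x\in A\}}{1+\delta\pi},\label{eq:stair}
\end{equation}
where $\omega$ is a balanced distribution with inclusion probability $\pi$. Every such mechanism is admissible, and the transmitter can perform the postprocessing. So it suffices to consider \eqref{eq:stair}.

\underline{\textit{Expansion}}: The following estimates are uniform in $\omega$, $A$ and $\sigma$. Direct calculation gives
\begin{gather*}
P_V(A)=\omega(A)(1+O(\delta)),\qquad \bQ_V(A)/P_V(A)=1-\delta\xi_A+O(\delta^2),\\
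p_A=P_Y+O(\delta),\qquad q_A=P_Y+O(\delta),\qquad p_A-q_A=\delta P_Y\zeta_A+O(\delta^2).
\end{gather*}
Let $\Delta=\E_\sigma[p_A-q_A]$. Convexity and the choice $\tilde p_A=q_A+\Delta$ give
\begin{equation*}
D(\E_\sigma[q_A]+\Delta\,\|\,\E_\sigma[q_A])\le\Phi(\sigma)\le\E_\sigma[D(q_A+\Delta\|q_A)].
\end{equation*}
Expanding the divergences, we obtain
\begin{equation}
\Phi(\sigma)=\frac{\delta^2}2\big\|\E_\sigma[\zeta_A]\big\|_Y^2+O(\delta^3),\qquad
D(P_V\|\bQ_V)=\frac{\delta^2}2\E_\omega[\xi_A^2]+O(\delta^3).\label{eq:exp}
\end{equation}
Also $\E_\sigma[p_A]-P_Y=\sum_A(\sigma(A)-P_V(A))(p_A-P_Y)$. Pinsker's inequality thus gives $I(U;Y)\le C\delta^2I(U;V)$. Every $U$ that is feasible in \eqref{eq:B} therefore has $I(U;V)\le(1+C\delta^2)R$.

For achievability we use Han's theorem \cite[Theorem~2]{Han}. It states that if $I(U;V)<R$, then the exponent
\begin{equation*}
\min\big\{D(\tilde P_{UVY}\|P_{U|V}Q_{VY}):\ \tilde P_{UV}=P_{UV},\ \tilde P_{UY}=P_{UY}\big\}
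\end{equation*}
is attainable with vanishing type-I error. By the chain rule, this exponent equals
\begin{equation}
D(P_Y\|Q_Y)+D(P_V\|\bQ_V)+\sum_uP_U(u)\Phi(P_{V|U=u}).\label{eq:han}
\end{equation}
So for $R>0$, Han's theorem and Lemma~\ref{lem:sl} bound $\theta_\epsilon(R,W)$ by suprema of the same expression \eqref{eq:han}, under rate constraints that differ by a factor $1+O(\delta^2)$.

It remains to replace $P_V$ by $\omega$. Keep the channel $P_{U|A}$ fixed. The replacement changes the objective in \eqref{eq:E} by $O(\delta)$. It changes $I(U;A)$ by a factor $1+O(\delta)$, because $I(U;A)=\min_{S_U}\E[D(P_{U|A}\|S_U)]$. Erasing $U$ with a suitable probability of order $\delta$ restores the rate constraint, strictly when $R>0$, and changes the objective by $O(\delta)$. Now \eqref{eq:exp} and $\delta^2=L^2+O(L^3)$ prove the first assertion. At $R=0$ the converse is unchanged, and \eqref{eq:ach} with $\tau=0$ gives achievability, because a balanced $A$ has $\E[\zeta_A]=0$.

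\underline{\textit{Closed Form}}: If $\bQ_X=P_X$, then $\xi_A=0$ for all $A$. Let $m=\max_A\|\zeta_A\|_Y$, which we may assume positive. Put $a_u=\|\E[\zeta_A|U=u]\|_Y/m$ and
\begin{equation*}
\varphi(a)=\log2-\hb\Big(\frac{1-a}2\Big)=\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)}.
\end{equation*}
Fix $u$ with $a_u>0$. Project $\zeta_A/m$ on the direction of $\E[\zeta_A|U=u]$, and round the result without bias to a random sign. This sign has mean zero, and its mean given $U=u$ is $a_u$. Data processing gives $D(P_{A|U=u}\|\omega)\ge\varphi(a_u)$.

The function $\varphi$ is increasing and convex in $a^2$, so Jensen's inequality gives $R\ge\varphi\big(\sqrt{\E[a_U^2]}\big)$. This is the upper bound in \eqref{eq:Eclosed}. For equality, let $A$ be uniform on a maximizing set and its complement, note that $\zeta_{A^c}=-\zeta_A$, and obtain $U$ from $A$ through a binary symmetric channel of capacity $\min\{R,\log2\}$.

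\begin{thebibliography}{99}
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~4, pp.~533--542, 1986.
\bibitem{RW} M.~S. Rahman and A.~B. Wagner, ``On the optimality of binning for distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~10, pp.~6282--6303, 2012.
\bibitem{WW} H.~Wu and S.~Watanabe, ``Distributed hypothesis testing against dependence,'' arXiv:2608.24403, 2026.
\bibitem{Han} T.~S. Han, ``Hypothesis testing with multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~6, pp.~759--772, 1987.
\bibitem{SP} H.~M.~H. Shalaby and A.~Papamarcou, ``Multiterminal detection with zero-rate data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~2, pp.~254--267, 1992.
\bibitem{SHA} H.~Shimokawa, T.~S. Han, and S.~Amari, ``Error bound of hypothesis testing with data compression,'' in \emph{Proc. IEEE ISIT}, 1994, p.~114.
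\bibitem{WG} Z.~Wen and A.~Gohari, ``A new upper bound for distributed hypothesis testing using the auxiliary receiver approach,'' arXiv:2409.14148.
\bibitem{GBST} A.~Gilani, S.~Belhadj Amor, S.~Salehkalaibar, and V.~Y.~F. Tan, ``Distributed hypothesis testing with privacy constraints,'' arXiv:1806.02015, 2018. Statements are cited from the arXiv version.
\bibitem{BZ} S.~Borade and L.~Zheng, ``Euclidean information theory,'' in \emph{Proc. Int. Zurich Seminar on Communications}, 2008.
\bibitem{IWK} I.~Issa, A.~B. Wagner, and S.~Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020.
\bibitem{SCG} S.~Sreekumar, A.~Cohen, and D.~G\"und\"uz, ``Privacy-aware distributed hypothesis testing,'' \emph{Entropy}, vol.~22, no.~6, 2020.
\bibitem{Liao1} J.~Liao, L.~Sankar, V.~Y.~F. Tan, and F.~P. Calmon, ``Hypothesis testing under mutual information privacy constraints in the high privacy regime,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~13, no.~4, 2018.
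\bibitem{Liao2} J.~Liao, L.~Sankar, F.~P. Calmon, and V.~Y.~F. Tan, ``Hypothesis testing under maximal leakage privacy constraints,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{KOV} P.~Kairouz, S.~Oh, and P.~Viswanath, ``Extremal mechanisms for local differential privacy,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{PAJL} A.~Pensia, A.~R. Asadi, V.~Jog, and P.-L. Loh, ``Simple binary hypothesis testing under local differential privacy and communication constraints,'' in \emph{Proc. COLT}, 2023.
\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020.
\bibitem{Verdu} S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~5, 1990.
\bibitem{AGKN} V.~Anantharam, A.~Gohari, S.~Kamath, and C.~Nair, ``On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover,'' arXiv:1304.6133, 2013.
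\bibitem{MN} D.~Marco and D.~L. Neuhoff, ``Low-resolution scalar quantization for Gaussian sources and squared error,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.
\bibitem{DOS} M.~Dikshtein, O.~Ordentlich, and S.~Shamai, ``The double-sided information bottleneck function,'' \emph{Entropy}, vol.~24, no.~9, 2022.
\bibitem{WZ} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, 1973.
\bibitem{EK} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\end{thebibliography}

\end{document}
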